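\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Polynomial-Time Streaming Algorithms and Lower Bounds\\ for Euclidean Fair $k$-Center Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair $k$-center summarizes a dataset by $k$ of its points, with a quota for each group, so that the largest distance from a point to the summary is minimized. Offline, it has a polynomial-time $3$-approximation. For one pass over high-dimensional Euclidean data, the best published polynomial-time ratio is $4.42$. We give a deterministic one-pass polynomial-time algorithm with ratio $\sqrt2+\sqrt5+\epsilon\approx3.65$. It works in every dimension and under every matroid constraint. It also applies to the supplier version, in which candidate centers need not be served, provided the data can be covered by few balls of the optimal radius. For that version the ratio is within $5\%$ of the best possible: unless $\mathrm{NP}=\mathrm{RP}$, no small-memory one-pass polynomial-time algorithm achieves $3.5$. The obstacle is the combination of the two restrictions, since either one alone permits ratio $3$. For fair $k$-center itself we prove a lower bound of $2.76$ in the same model.
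\end{abstract}

\section{Introduction}

The $k$-center problem is a standard model for choosing a few representatives of a large dataset, and a greedy algorithm approximates it within a factor of $2$~\cite{gonzalez}. When the data consist of groups $S_1,\dots,S_m$, the representatives may all come from one group. Fair $k$-center~\cite{kleindessner} prevents this by allowing at most $k_l$ centers from $S_l$.

Large datasets are often read only once, and they usually lie in a Euclidean space of high dimension. Lin, Jia, Guo and Chen~\cite{lin} recently studied this setting. They obtained a one-pass ratio of $4.42$ in polynomial time, and of $3.828$ in time exponential in $k$. This raises the question of how close an efficient one-pass algorithm can come to the offline ratio $3$.

The difficulty is that an optimal center may arrive, and be discarded, before the points it serves. We show that a small memory can make the resulting error nearly orthogonal to a summary of the earlier data. The error is then small if the points that claim centers are chosen in a suitable \emph{reverse} order of time. We also show that the remaining error can conceal an NP-hard problem.

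\subsection{Related Work}

\paragraph{Offline Fair $k$-Center.}
Ratio $3$ is achievable in any metric for quotas and for matroids~\cite{chen,jones}, and also for fair $k$-supplier~\cite{gadekar}. It is optimal in general metrics~\cite{thejaswi}. In Euclidean space, unconstrained $k$-supplier admits ratio $1+\sqrt3$~\cite{nagarajan}, but with quotas it is NP-hard within $3-\epsilon$~\cite{lee}. Matroid center on the line admits ratio $2.5$~\cite{angelidakis}.

\paragraph{Streaming Fair $k$-Center.}
Kale~\cite{kale} gave a one-pass $(17+\epsilon)$-approximation for matroid center, and two passes suffice for $3+\epsilon$~\cite{kale,chiplunkar}. For quotas, the one-pass ratio was later reduced to $5+\epsilon$ in general metrics and to $4.464$ in Euclidean space. These results are reviewed in~\cite{lin}, which is the work closest to ours.

\paragraph{Related Techniques.}
Our sketch uses the ball-shrinking argument familiar from core-sets~\cite{badoiu}, and is related to the blurred ball cover of Agarwal and Sharathkumar~\cite{agarwal}. Choosing disjoint balls in a priority order goes back to Plesn\'ik~\cite{plesnik}, and matching such balls to centers is the method of~\cite{chen,jones}. Our lower bounds combine two known ideas: hiding a point among almost orthogonal vectors~\cite{agarwal}, and the reduction from three-dimensional matching used for allocation problems~\cite{lenstra,bezakova}.

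\subsection{Our Contribution}

Let $\alpha$ be the aspect ratio of the data. The results are as follows.
\begin{itemize}[leftmargin=1em]
\item A deterministic one-pass polynomial-time $(\sqrt2+\sqrt5+\epsilon)$-approximation for Euclidean fair $k$-center and matroid center, storing $k^{O_\epsilon(1)}\log\alpha$ points (Thm.~\ref{thm:main}). The ratio is also below the exponential-time streaming ratio of~\cite{lin}.
\item A simpler algorithm with ratio $2+\sqrt5+\epsilon\approx4.236$ that stores only $O_\epsilon(k\log\alpha)$ points per group (Thm.~\ref{thm:light}).
\item Lower bounds for one-pass polynomial-time algorithms of $3.5$ for the supplier version and $2.76$ for fair $k$-center (Thm.~\ref{thm:lower}). The first shows that Thm.~\ref{thm:main} is nearly optimal in the generality in which it holds. The second rules out the ratio $1+\sqrt3$ that~\cite{lin} attains offline in exponential time.
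\end{itemize}
We do not determine the exact threshold for either version. The exponent $O_\epsilon(1)$ is large, so Thm.~\ref{thm:main} is a theoretical result, and we report no experiments.

\section{Preliminary}

\subsection{Problem Statement}\label{sec:problem}

A set $S\subset\mathbb R^d$ of $n$ points arrives in arbitrary order. Each point is marked as a \emph{client}, a \emph{candidate}, or both. The candidates are divided into groups $S_1,\dots,S_m$ with quotas $k_l\ge0$, where $\sum_l k_l=k$. In \emph{fair $k$-supplier} we output the coordinates of a set $C$ of candidates with $|C\cap S_l|\le k_l$ for all $l$, minimizing the largest distance from a client to $C$. Let $C^*$ be an optimal solution and $r^*$ its radius. \emph{Fair $k$-center} is the case in which every point is both a client and a candidate.

More generally, we may require $C$ to be independent in a matroid of rank at most $k$, accessed by independence queries on stored points. A point that is a loop of the matroid is not treated as a candidate.

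If many distant candidates precede the clients, an algorithm must remember all of them. We therefore assume that a number $K\ge\max\{k,2\}$ is given such that
\begin{equation}\label{eq:cover}
S\text{ can be covered by }K\text{ balls of radius }r^*.
\end{equation}
For fair $k$-center, $k$ balls suffice, so this is no restriction.

As usual, we assume that all nonzero distances lie in a known interval $[\delta,\Delta]$, with $\alpha=\Delta/\delta\ge2$. We run the guesses $r=(\delta/5)(1+\eta)^i$ in parallel, up to the first one exceeding $\Delta$. Each of our procedures either fails or returns a feasible solution of radius at most $Rr$, for a constant $R<5$, and it does not fail if $r\ge r^*$. The smallest successful guess then gives ratio $R(1+\eta)$. (If $r^*=0$, the first guess gives a radius below $\delta$, hence zero.) We describe a single guess and scale it to $r=1$. A guess that exceeds the stated memory bound is abandoned. Running times of our algorithms count arithmetic operations.

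\subsection{Nested Ball Sketches in Euclidean Space}

Fix $\eta$ such that $1/\eta\ge100$ is an integer, and put
\[
\gamma=\eta^2,\qquad \kappa=\sqrt{1+13\eta}<1.07 .
\]
A sketch receives a stream of points that can be covered by $K$ unit balls, together with a loopless matroid of rank at most $K$ on them. It also has a list of \emph{references}. These are points of $\mathbb R^d$ that may be added at any time, at most $q$ in total. Let $L=2(K+q)/\gamma$.

\begin{definition}[nested ball sketch]
The sketch is a forest whose nodes are closed balls $B(h,\rho)$. Each node stores $L$ disjoint independent sets, initially empty, whose elements are its \emph{petals}. Roots have radius $2$. The children of a node with $\rho>0$ have squared radius $\rho^2-\gamma^2$. Their centers are $h$ and the points
\[
h\pm\gamma\,\frac{o-h}{\|o-h\|},
\]
where $o\ne h$ ranges over the current references and the current petals of that node.

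An arriving point $x$ enters a root containing it. If there is none, $B(x,2)$ becomes a root. The point then moves to a child containing it for as long as possible. At the node where it stops, it is added to one of the $L$ sets that does not span it. If all $L$ sets span it, it is discarded.
\end{definition}

Root centers are more than $2$ apart, so there are at most $K$ roots. The depth is at most $4/\gamma^2$, and a node has at most $KL$ petals. Hence the total number of nodes and petals is at most
\begin{equation}\label{eq:size}
Q(q)=K(KL+1)(2+2q+2KL)^{4/\gamma^2}=(K+q)^{O_\eta(1)},
\end{equation}
and each update takes polynomial time. A node discards a point only when all of its sets are nonempty, so it then has at least $L$ petals.

\begin{lemma}\label{lem:stop}
If $x$ stops at $B(h,\rho)$, then $\rho^2-\gamma^2\le\|x-h\|^2\le\rho^2$. Moreover,
\[
|\ip{x-h}{o-h}|\le\gamma\|o-h\|
\]
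for every reference $o$, and every petal $o$ of this node, that is present when $x$ arrives.
\end{lemma}
\begin{proof}
If $\rho=0$, then $x=h$. Otherwise, the first claim holds because $x$ lies in the node but not in its concentric child. For the second, suppose that $\ip{x-h}{u}>\gamma$ for $u=\pm(o-h)/\|o-h\|$. Then $\|x-h-\gamma u\|^2<\rho^2-\gamma^2$, so $x$ would have moved to a child.
\end{proof}

\begin{lemma}\label{lem:few}
For each node $B(h,\rho)$ and each vector $w$, fewer than $2/\gamma$ petals $p$ satisfy $|\ip{p-h}{w}|>2\eta\|w\|$.
\end{lemma}
\begin{proof}
Suppose that there are $t\ge1$ such petals. Add the vectors $p-h$, with signs that make their inner products with $w$ positive. The sum has norm greater than $2\eta t$. Each summand has norm at most $2$, and by Lem.~\ref{lem:stop} any two summands have inner product at most $2\gamma$. Therefore $4\gamma t^2<4t+2\gamma t^2$, that is, $t<2/\gamma$.
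\end{proof}

\begin{lemma}\label{lem:full}
Let $B(h,\rho)$ have at least $L$ petals. In any cover of the sketch's input by at most $K$ unit balls, some center $c$ satisfies $\|c-h\|^2+\rho^2\le\kappa^2$. In particular, $\rho\le\kappa$.
\end{lemma}
\begin{proof}
Some ball $B(c,1)$ of the cover contains at least $2/\gamma$ petals, and then $\|c-h\|\le3$. By Lem.~\ref{lem:few}, one of these petals $p$ has $|\ip{p-h}{c-h}|\le6\eta$. Thus
\[
1\ge\|p-c\|^2\ge\rho^2-\gamma^2+\|c-h\|^2-12\eta .\qedhere
\]
\end{proof}

The next lemma describes the cost of discarding a point $f$. A substitute for $f$ is almost as close as $f$ to the nearby references that preceded $f$. For a later reference, the error is controlled by its distance to an earlier one.

\begin{lemma}\label{lem:proxy}
For each input point $f$, there is at the end of the stream a set $J(f)$ of stored points that spans $f$ and whose elements $p$ satisfy:
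\begin{itemize}[leftmargin=1.6em]
\item[1)] $\|p-f\|\le\sqrt2\kappa+2\eta$.
\item[2)] If $o$ is any reference with $\|o-f\|\le4$, and $o'$ is a reference present when $f$ arrives with $\|o-o'\|\le3$, then
\[
\|o-p\|^2\le\|o-f\|^2+2\kappa\|o-o'\|+25\eta .
\]
\end{itemize}
\end{lemma}
\begin{proof}
If $f$ is stored, take $J(f)=\{f\}$. Otherwise, $f$ is discarded at a node $B(g,\rho)$, and $\rho\le\kappa$ by Lem.~\ref{lem:full}. Call a petal $p$ of this node \emph{bad} if $|\ip{p-g}{o-g}|>2\eta\|o-g\|$ for some $o$ in the final reference list. By Lem.~\ref{lem:few}, at most $2q/\gamma<L$ petals are bad. So one of the node's $L$ sets has no bad petal. Let $J(f)$ be the content of this set at the arrival of $f$. It spans $f$.

Let $p\in J(f)$. Lem.~\ref{lem:stop} gives $\|p-f\|^2\le2\kappa^2+4\gamma$, which proves 1). For 2), we have $\|o-g\|\le6$ and $\|o'-g\|\le9$, so
\begin{align*}
\|o-p\|^2-\|o-f\|^2
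&=\|p-g\|^2-\|f-g\|^2-2\ip{p-g}{o-g}\\
&\qquad+2\ip{f-g}{o'-g}+2\ip{f-g}{o-o'}\\
&\le\gamma^2+24\eta+18\gamma+2\kappa\|o-o'\| .
\end{align*}
Finally, $\gamma^2+18\gamma\le\eta$.
\end{proof}

\section{One-Pass Approximation in Polynomial Time}

We first present the main algorithm, which has a streaming stage and a post-streaming stage. We then give the variant with smaller memory.

\subsection{The Streaming Stage}

Consider a sketch for the rank-one matroid, in which each of the $L$ sets holds at most one point. We associate pairs $(h,\rho)$, called \emph{cores}, with such a sketch. Storing a point $x$ creates the core $(x,0)$, which \emph{represents} $x$. When a node $B(h,\rho)$ receives its $L$-th petal, it creates the core $(h,\rho)$, which represents all points discarded there afterwards.

We maintain three sketches, and update them in the following order at each arrival.
\begin{itemize}[leftmargin=1.6em]
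\item[1)] \textbf{Anchor sketch.} It receives the candidates, uses the rank-one matroid, and has no references. The centers of its cores are called \emph{anchors}.
\item[2)] \textbf{Client sketch.} It receives the clients and uses the rank-one matroid. Its references are the anchors. Its cores are called \emph{client cores}.
\item[3)] \textbf{Candidate sketch.} It receives the candidates and uses the matroid of the instance. Its references are the anchors and the centers of the client cores.
\end{itemize}
We record the creation time of every anchor and client core. References pass only from an earlier sketch to a later one, so three applications of Eq.~\eqref{eq:size} bound the memory by $K^{O_\eta(1)}$ points.

For a client core $c=(h_c,\rho_c)$, put $\sigma_c=\sqrt{\kappa^2-\rho_c^2}$; the guess fails if $\rho_c>\kappa$. When $r^*\le1$, Lem.~\ref{lem:full} excludes this failure and gives two facts:
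\begin{itemize}[leftmargin=2.6em]
\item[(F1)] Every candidate is within $\kappa$ of an anchor created no later than its arrival.
\item[(F2)] For every client core $c$, the ball $B(h_c,\sigma_c)$ contains a point of $C^*$.
\end{itemize}
For (F2), apply the lemma to the cover of the clients by $C^*$. Both facts are immediate for cores that come from stored points.

We also need to certify that a center serves clients that have been discarded. Let $A_c$ consist of $h_c$ and the anchors present when $c$ is created. Define
\[
U(c,p)=\|h_c-p\|^2+\rho_c^2+2\min_{a\in A_c}\bigl(\gamma\|h_c-a\|+\rho_c\|a-p\|\bigr).
\]
Taking $a=h_c$ shows that
\begin{equation}\label{eq:triangle}
\sqrt{U(c,p)}\le\|h_c-p\|+\rho_c .
\end{equation}

\begin{lemma}\label{lem:sound}
If $c$ represents the client $v$, then $\|v-p\|^2\le U(c,p)$ for all $p\in\mathbb R^d$.
\end{lemma}
\begin{proof}
If $v$ is stored, then $v=h_c$. Otherwise, $v$ arrives after $c$ is created. For each $a\in A_c$, Lem.~\ref{lem:stop} gives
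\[
\ip{v-h_c}{h_c-p}=\ip{v-h_c}{h_c-a}+\ip{v-h_c}{a-p}\le\gamma\|h_c-a\|+\rho_c\|a-p\| .
\]
Expanding $\|(v-h_c)+(h_c-p)\|^2$ proves the claim.
\end{proof}

\subsection{Selecting the Centers}

The \emph{contact time} $\tau(c)$ of a client core is the earliest creation time of an anchor $a$ with $\|h_c-a\|\le\sigma_c+\kappa$, or $\infty$ if there is no such anchor. It may be much earlier than the creation of $c$. By (F1), no candidate in $B(h_c,\sigma_c)$ arrives before $\tau(c)$. Alg.~\ref{alg:post} gives priority to the cores with the \emph{latest} contact time. Let
\[
\beta=\sqrt2+\sqrt5,\qquad R=\beta+32\eta .
\]

\begin{algorithm}[ht]
\caption{Center selection by contact time}\label{alg:post}
\KwIn{The three sketches.}
\KwOut{A feasible center set $C$, or failure.}
$\Gamma\gets\emptyset$\;
\For{each client core $c$, in nonincreasing order of $\tau(c)$}{
\eIf{some $s\in\Gamma$ has $\|h_c-h_s\|\le\sigma_c+\sigma_s$}{assign $c$ to one such $s$\;}{add $c$ to $\Gamma$ and assign it to itself\;}}
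\For{each $s\in\Gamma$}{$P_s\gets$ the points $p$ stored in the candidate sketch such that $U(c,p)\le R^2$ for all $c$ assigned to $s$\;}
Find distinct points $p_s\in P_s$, $s\in\Gamma$, that form an independent set $C$\;
\Return $C$ if it exists, and failure otherwise\;
\end{algorithm}

Finding the points $p_s$ is a matroid intersection problem, and for quotas it is a maximum flow problem. By Lem.~\ref{lem:sound}, any returned set has radius at most $R$. It remains to show that the algorithm succeeds when $r^*\le1$.

\begin{lemma}\label{lem:key}
Assume $r^*\le1$. If $s\in\Gamma$ and $f$ is a candidate in $B(h_s,\sigma_s)$, then $J(f)\subseteq P_s$, where $J(f)$ is taken in the candidate sketch.
\end{lemma}
\begin{proof}
Fix $p\in J(f)$ and a core $c=(h,\rho)$ assigned to $s$. Write $\sigma=\sigma_c$, so that $\sigma^2+\rho^2=\kappa^2$. We have
\[
\|h-f\|\le\sigma+2\sigma_s\le\sigma+2\kappa\le4 .
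\]
Let $t$ be the arrival time of $f$. There are two cases.

\emph{Case 1: $c$ is created by time $t$.} Then $h$ is a reference when the candidate sketch receives $f$. Lem.~\ref{lem:proxy} with $o=o'=h$ gives $\|h-p\|^2\le(\sigma+2\kappa)^2+25\eta$. By Eq.~\eqref{eq:triangle},
\[
\sqrt{U(c,p)}\le\rho+\sigma+2\kappa+7\eta\le(2+\sqrt2)\kappa+7\eta\le R .
\]

\emph{Case 2: $c$ is created after time $t$.} By (F1), some anchor $a_1$ present at time $t$ has $\|f-a_1\|\le\kappa$. Then $\|h_s-a_1\|\le\sigma_s+\kappa$, and the order used in Alg.~\ref{alg:post} gives
\[
\tau(c)\le\tau(s)\le t .
\]
Hence some anchor $a_0$ present at time $t$ has $\|h-a_0\|\le\sigma+\kappa\le3$. Apply Lem.~\ref{lem:proxy} first with $(o,o')=(h,a_0)$, and then with $o=o'=a_1$. This gives
\[
\|h-p\|^2\le(\sigma+2\kappa)^2+2\kappa(\sigma+\kappa)+25\eta,
\qquad
\|a_1-p\|\le\kappa+13\eta .
\]
In the present case $a_1\in A_c$, and $\|h-a_1\|\le4\kappa\le5$. Using $a_1$ in the definition of $U$, we obtain
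\begin{align*}
U(c,p)&\le(\sigma+2\kappa)^2+2\kappa(\sigma+\kappa)+\rho^2+2\rho\kappa+54\eta\\
&=7\kappa^2+\kappa(6\sigma+2\rho)+54\eta\\
&\le(7+2\sqrt{10})\kappa^2+54\eta ,
\end{align*}
where the last step is the Cauchy--Schwarz inequality. Since $7+2\sqrt{10}=\beta^2$, this is at most $\beta^2+228\eta\le R^2$.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $\epsilon>0$, Euclidean fair $k$-supplier under assumption~\eqref{eq:cover} has a deterministic one-pass $(\sqrt2+\sqrt5+\epsilon)$-approximation that runs in polynomial time and stores $K^{O_\epsilon(1)}\log\alpha$ points. The same holds for any matroid constraint. In particular, fair $k$-center has such an algorithm storing $k^{O_\epsilon(1)}\log\alpha$ points.
\end{theorem}
\begin{proof}
Assume $r^*\le1$. The balls $B(h_s,\sigma_s)$, $s\in\Gamma$, are pairwise disjoint. By (F2), they contain distinct points $f_s\in C^*$. For any $X\subseteq\Gamma$, Lem.~\ref{lem:key} shows that $\bigcup_{s\in X}P_s$ spans the independent set $\{f_s:s\in X\}$, so it has rank at least $|X|$. Rado's theorem~\cite{schrijver} states that this rank condition, for all $X$, is equivalent to the existence of an independent system of distinct representatives. So Alg.~\ref{alg:post} succeeds.

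The sketches have polynomial size, and all steps take polynomial time. After guessing the radius as in Section~\ref{sec:problem}, the ratio is $R(1+\eta)\le\beta+36\eta$. Choose $\eta\le\epsilon/36$.
\end{proof}

\paragraph{Unbounded Running Time.}
By Rado's theorem, we can replace each $f\in C^*$ by some $p\in J(f)$ and keep the set independent. By (F2), Eq.~\eqref{eq:triangle} and Lem.~\ref{lem:proxy}, every client core $c$ then has a center $p$ with
\[
\sqrt{U(c,p)}\le\rho_c+\sigma_c+\sqrt2\kappa+2\eta\le2\sqrt2\kappa+2\eta .
\]
Exhaustive search over the stored points therefore achieves a ratio below $3$ with the same memory. This shows that the supplier lower bound of Section~\ref{sec:lower} needs the restriction on running time.

\subsection{Reducing the Memory}

\begin{theorem}\label{thm:light}
For $0<\epsilon\le1/2$, Euclidean fair $k$-center has a deterministic one-pass polynomial-time $(2+\sqrt5+O(\epsilon))$-approximation that stores $O(k\epsilon^{-1}\log(1/\epsilon))$ points per group and per guess of the radius.
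\end{theorem}
\begin{proof}
Maintain a set $\Gamma$ by adding each point that is more than $2$ away from all current members. In addition, when $f\in S_l$ arrives, let $p_1,p_2,\dots$ be the points kept for $S_l$ that lie within distance $2$ of $f$. If there are none, keep $f$. Otherwise, minimize the convex function
\[
\phi(\lambda)=\sum_j\lambda_j\|p_j-f\|^2+2\Bigl\|\sum_j\lambda_jp_j-f\Bigr\|
\]
over probability vectors $\lambda$, up to additive error $\epsilon$. Keep $f$ if and only if the value found exceeds $4+2\epsilon$.

Assume $r^*\le1$, so that $|\Gamma|\le k$. If $f$ is discarded and $\|s-f\|\le1$, expanding the squares gives $\sum_j\lambda_j\|p_j-s\|^2\le\phi(\lambda)+1\le5+2\epsilon$. The points of $\Gamma$ have distinct optimal centers. Hence maximum flow finds, for each $s\in\Gamma$, a kept point within $\sqrt{5+2\epsilon}$ of $s$, subject to the quotas. The resulting radius is at most $2+\sqrt{5+2\epsilon}$.

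For the memory, let $x_1,\dots,x_t$ be the kept points of one group in one optimal cluster, in order of arrival. For $i\ge2$, let $D_i$ be the distance from $x_i$ to the mean of $x_1,\dots,x_{i-1}$. These earlier points have variance at most $1$. Since $x_i$ was kept, their uniform distribution gives $D_i^2+1+2D_i>4+\epsilon$. Thus $D_i^2>1+\epsilon/2$. If $\mu$ is the mean of all $t$ points, then
\[
\sum_{i=2}^t(1-1/i)D_i^2=\sum_{i=1}^t\|x_i-\mu\|^2\le t .
\]
It follows that $t\le(1+2/\epsilon)(1+\ln t)$, so $t=O(\epsilon^{-1}\log(1/\epsilon))$.
\end{proof}

\section{Lower Bounds for Polynomial-Time Streaming}\label{sec:lower}

We call a randomized one-pass algorithm \emph{efficient} if it runs in polynomial time and uses $n^{1/3}(kd)^{O(1)}$ bits of memory. Our instances have polynomial aspect ratio, $K=O(k)$, and rational coordinates of $O(\log n)$ bits with $\log n=O(d)$. The memory allowance therefore includes storing $(K\log\alpha)^{O(1)}$ points.

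\begin{theorem}\label{thm:lower}
Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm achieves either of the following with probability $2/3$:
\begin{itemize}[leftmargin=1.6em]
\item[1)] ratio $3.5$ for Euclidean fair $k$-supplier, even if assumption~\eqref{eq:cover} holds with $K=3k$;
\item[2)] ratio $2.76$ for Euclidean fair $k$-center.
\end{itemize}
\end{theorem}

The idea is to place some optimal centers among many decoys, so that the algorithm cannot retain them. A good solution made of the other points will then encode a perfect three-dimensional matching.

\subsection{The Reduction Framework}

\paragraph{Gadgets and Quotas.}
Take an instance of the NP-complete three-dimensional matching problem, with disjoint sets $X,Y,Z$ of equal size and $t$ triples. We may assume that each $z\in Z$ lies in $t_z\ge1$ triples. Create a group of quota $1$ for each element of $X\cup Y$, and a group of quota $t_z-1$ for each $z\in Z$.

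Each triple $(x,y,z)$ has a gadget with \emph{left} candidates in group $x$, \emph{right} candidates in group $y$, and one \emph{middle} candidate in group $z$. Gadgets are placed $100$ apart along a separate coordinate axis. A gadget is \emph{satisfied} if its middle candidate is chosen, or if both a left and a right candidate are chosen.

\begin{lemma}\label{lem:3dm}
All gadgets can be satisfied within the quotas if and only if there is a perfect matching.
\end{lemma}
\begin{proof}
Given a perfect matching, choose one left and one right candidate for each of its triples, and the middle candidate for every other triple. Conversely, for each $z$, some triple containing $z$ does not use its middle candidate, and so uses both sides. Take one such triple for each $z$. The quotas on $X\cup Y$ make these triples disjoint.
\end{proof}

\paragraph{Hidden Points.}
Let $\theta=10^{-5}$, and let $N$ be a polynomial in $k$ to be fixed below. In two orthogonal coordinate blocks of dimension $\Theta(\log N)$, choose unit vectors $A_i$ and $B_{ij}$, for $i,j\in[N]$. We require distinct vectors to have inner product at most $\theta$ in absolute value. By Hoeffding's inequality, normalized random sign vectors have this property with probability at least $0.99$. They are rational if the block dimensions are perfect squares. Choose $i^*,j^*\in[N]$ independently and uniformly.

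The stream has three parts.
\begin{itemize}[leftmargin=1.6em]
\item[1)] \emph{Early points.} Each has an index $i$, and this part does not depend on $i^*$ or $j^*$. An early point is \emph{secret} if $i=i^*$.
\item[2)] \emph{Late points.} Each has an index $j$, and this part does not depend on $j^*$. A late point is \emph{secret} if $j=j^*$.
\item[3)] All remaining points, which may depend on both $i^*$ and $j^*$.
\end{itemize}
The early and late points will have distinct positions. In a further coordinate block, each of them receives an independent uniform \emph{tag} from $\{0,\theta/b\}^b$, where $b=k+50$. All other points are zero in this block. Tags never decrease a distance, and each tag has norm at most $\theta$.

Both constructions have $n=O(kN^2)$ and $d=O(k+\log N)$. For any efficient algorithm, we can therefore choose $N$ polynomial in $k$ so that the algorithm has at most $2^N$ memory states.

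\begin{lemma}\label{lem:hide}
The probability that the algorithm outputs a set of at most $k$ points that includes a secret point is at most $2/25$.
\end{lemma}
\begin{proof}
Fix the vectors and the algorithm's random bits. Let $T_i$ be the tuple of tags of the early points with index $i$, and let $M$ be the memory state after the first part. Let $C$ be the output, replaced by $\emptyset$ if it has more than $k$ points.

The $T_i$ are independent, so their mutual informations with $M$ satisfy $\sum_iI(T_i;M)\le N$. As $i^*$ is independent of the first part, $I(T_{i^*};M\mid i^*)\le1$. The rest of the stream does not depend on the early tags, so $I(T_{i^*};C\mid i^*)\le1$ as well.

If $T_{i^*}$ were replaced by an independent copy, then $C$ would contain a secret early point with probability at most $k2^{-b}\le2^{-50}$. This is because the other coordinates of an output point determine which tag it has to match. Let $\pi$ be the actual probability of this event. Data processing for relative entropy gives $50\pi-1\le I(T_{i^*};C\mid i^*)$, so $\pi\le1/25$.

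The same argument applies to the late points, after conditioning on $i^*$ and the early tags.
\end{proof}

It now suffices to construct gadgets and numbers $r_0,r_1$ with the following properties:
\begin{itemize}[leftmargin=2.6em]
\item[(P1)] If there is a perfect matching, then $r^*\le r_0$.
\item[(P2)] A solution of radius at most $r_1$ that has no secret point satisfies every gadget.
\end{itemize}
Indeed, suppose that an efficient algorithm has ratio at most $r_1/r_0$. Run it on the stream, and accept if its output respects the quotas and satisfies every gadget. By Lem.~\ref{lem:3dm}, we never accept when there is no perfect matching. Otherwise, we accept with probability at least $2/3-2/25-0.01>1/2$. This gives $\mathrm{NP}=\mathrm{RP}$.

\subsection{The Gadget for Fair $k$-Supplier}

\begin{proof}[Proof of Thm.~\ref{thm:lower}, part 1)]
Write $[x,z]=xA_{i^*}+zB_{i^*j^*}$. A gadget consists of:
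\begin{itemize}[leftmargin=1em]
\item the early left candidates $0.5555A_i+0.8315B_{ij}$, for all $i,j$;
\item the late right candidates $4.026A_{i^*}+B_{i^*j}$, for all $j$;
\item two clients $w=[1.111,\,1.663]$ and $v=[3.083,\,1.33]$, and the middle candidate $(v+w)/2$.
\end{itemize}
Far from all gadgets, add one client and one candidate at distance $1+\theta$ from each other. This candidate forms its own group of quota $1$. Thus $r^*\ge1+\theta$.

Each gadget is covered by three balls of radius $1+\theta$, centered at $[0,0]$, $[4.026,0]$ and $(v+w)/2$. Since $k=|X|+t+1$, assumption~\eqref{eq:cover} holds with $K=3k$.

Before tagging, the left candidate $w/2$ is within $1$ of $w$, the right candidate $[4.026,1]$ is within $1$ of $v$, and $\|v-w\|<2$. So the choice made in the proof of Lem.~\ref{lem:3dm} gives (P1) with $r_0=1+\theta$.

A left candidate that is not secret has squared distance from $v$ at least
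\[
3.083^2+1.33^2+0.5555^2+0.8315^2-6\theta>12.26 .
\]
A right candidate that is not secret has squared distance from $w$ at least
\[
2.915^2+1.663^2+1-4\theta>12.26 .
\]
Hence, without the middle candidate, $v$ needs a right candidate and $w$ needs a left one. So (P2) holds with $r_1=\sqrt{12.26}>3.5\,r_0$.
\end{proof}

\subsection{The Gadget for Fair $k$-Center}

Here candidates must be served too. We serve them by auxiliary centers, which would also serve the rest of the gadget within radius $2$. We therefore hide the auxiliary centers.

\begin{proof}[Proof of Thm.~\ref{thm:lower}, part 2)]
Let $e$ be a new coordinate direction, and write $[y,x,z]=ye+xA_{i^*}+zB_{i^*j^*}$. For each $y\in\{-1.824,\,0,\,1.824\}$, a gadget contains:
\begin{itemize}[leftmargin=1em]
\item the base point $ye$;
\item the early points $ye+A_i$, for all $i$;
\item the late points $ye+A_{i^*}+B_{i^*j}$, for all $j$;
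\item the point $[y,1,2]$, which is the left, middle or right candidate, respectively.
\end{itemize}
It also contains two \emph{demand points} $[\pm0.912,\,1,\,2.41]$. The base, early and late points of all gadgets form one group of quota $9t$. The demand points form a group of quota $0$.

For (P1), choose the nine points $[y,0,0]$, $[y,1,0]$ and $[y,1,1]$ in each gadget, with their tags. They serve every point other than the demand points within $r_0=1+2\theta$. Since $0.912^2+0.41^2<1$, the middle candidate serves both demand points, and each side candidate serves the demand point on its own side. A perfect matching therefore gives $r^*\le r_0$.

For (P2), the squared distance from a demand point to a base point, or to an early or late point that is not secret, is at least
\[
0.912^2+1+2.41^2-5\theta>7.63 .
\]
Its squared distance to the candidate on the opposite side is $2.736^2+0.41^2>7.63$. So each demand point needs the middle candidate or the candidate on its own side. Thus (P2) holds with $r_1=\sqrt{7.63}>2.76\,r_0$.
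\end{proof}

\section{Conclusion}

One pass and polynomial time suffice for a $(\sqrt2+\sqrt5+\epsilon)$-approximation of Euclidean fair $k$-center, in any dimension and under any matroid constraint. Unless $\mathrm{NP}=\mathrm{RP}$, the best ratio for the supplier version under assumption~\eqref{eq:cover} lies between $3.5$ and $3.651$, strictly above the offline ratio $3$. For fair $k$-center it lies between $2.76$ and $3.651$. Any algorithm that reaches $3.5$ must use the fact that candidate centers have to be served themselves. Whether this fact permits ratio $3$ remains open.

\end{document}
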